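\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ep}{\varepsilon}

\title{Short Proofs of Implicit Regularization and Convergence\\ for Weight Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight normalization (WN) trains the scale and the direction of a weight vector separately. For overparametrized least squares, \citet{wu} described the limits of the resulting non-convex flow and related them to the minimum norm solution. We give a short, self-contained proof of their theorem. When the scale is trained, the outcome is decided by whether the loss ever falls below its value at the origin. When the scale is fixed, two limit points would be separated by a hyperplane that the flow cannot cross. In both cases we obtain convergence to a single point from every initialization, with no mirror map and no {\L}ojasiewicz inequality. We also reduce their discrete time theorem for orthogonal data to a sequence of nested intervals. The printed statements need a few corrections, which we justify by examples.
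\end{abstract}

\section{Introduction}

An overparametrized model can fit its training data in many ways, and the optimization method chooses among them. In least squares, gradient descent never changes the component of the weights in the null space of the data. It therefore finds the minimum norm solution only if that component starts at zero. Weight normalization \citep{salimans} writes the weights as a scale times a unit vector, and this allows the null space component to shrink.

The main theorem of \citet[Theorem 2.6, ``WN flow Solution'']{wu} quantifies this effect. If the scale is trained, the flow either fits the data or converges to a stationary point of scale zero, and in the first case its limit is explicit. If the scale is fixed at first and trained afterwards, the flow reaches the minimum norm solution.

Identifying the limit is easy once it is known to exist. The work lies in proving convergence, since stationary points need not be isolated. In the zero scale case, the original argument gives convergence to a \emph{set}, as its authors point out. Later analyses of WN obtain convergence to a point from {\L}ojasiewicz's theorem \citep{chou}, or from a theory of time-warped mirror flows under a restriction on the initial loss \citep{vega}. We show that for least squares it is enough to differentiate two inner products.

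\medskip\noindent{\bf Our Contributions.}
For a trained scale, we split according to the value of the loss (Lemma~\ref{lem:trained}). Below the loss of the zero vector, the scale cannot approach zero, and convergence is geometric. If the loss never gets there, the inner product of the direction with the minimum norm solution shows that the path has finite length. For a fixed scale, the inner product with the difference of two limit points shows that they coincide (Lemma~\ref{lem:fixed}). The theorem then follows by inspecting the limit (Theorem~\ref{thm:main}).

In discrete time, \citet[Theorem 3.2]{wu} treat two stepsize schedules by separate arguments and six technical lemmas. We treat both with one lemma, which rests on the Cauchy--Schwarz inequality in the plane (Theorem~\ref{thm:discrete}).

\subsection{Setup}

Let $A\in\R^{m\times d}$ with $m<d$ and $\lambda_{\min}:=\lambda_{\min}(AA^\top)>0$, and let $y\in\R^m$ be nonzero. Norms are Euclidean for vectors and spectral for matrices. Decompose $z\in\R^d$ as $z^\parallel+z^\perp$, with $z^\parallel$ in the row space of $A$ and $Az^\perp=0$. The minimum norm solution of $Ax=y$ is $x^*=g^*w^*$, where $g^*=\|x^*\|>0$. Every solution $x$ has $x^\parallel=x^*$. For a scale $g\in\R$ and a unit vector $w$, put
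\[
r=y-gAw,\qquad f(w,g)=\tfrac12\|r\|^2,\qquad a=\ip{Aw,r}.
\]

\paragraph{The WN flow.}
Let $c\ge0$ be the ratio of the stepsize for $g$ to that for $w$. The flow studied by \citet{wu} is
\begin{equation}\label{eq:flow}
\dot g=ca,\qquad \dot w=g\,(A^\top r-aw),\qquad \|w_0\|=1.
\end{equation}
It has the symmetry $(g,w)\mapsto(-g,-w)$. Its stationary points include the set
\[
\mathcal S=\{(g,w): g=0,\ y^\top Aw=0\}.
\]

\paragraph{Reparametrized projected gradient descent (rPGD).}
The discrete algorithm is
\begin{equation}\label{eq:rpgd}
v_t=w_t+\eta_tg_tA^\top r_t,\qquad w_{t+1}=v_t/\|v_t\|,\qquad g_{t+1}=g_t+\gamma_ta_t .
\end{equation}

\section{Continuous Time Analysis}\label{sec:cont}

We state three lemmas and then the theorem. All proofs are in Appendix~\ref{app:cont}. The first lemma collects direct consequences of \eqref{eq:flow}. Formulas \eqref{eq:loss} and \eqref{eq:inv} are due to \citet{wu}, and we rederive them.

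\begin{lemma}[Basic identities]\label{lem:basic}
The flow exists for all $t\ge0$, keeps $\|w_t\|=1$, and satisfies
\begin{gather}
\tfrac{d}{dt}\tfrac12\|r\|^2=-ca^2-\|\dot w\|^2\le-\lambda_{\min}\min\{c,g^2\}\,\|r\|^2,\label{eq:loss}\\
|\dot g|\le c\,\|A\|\,\|r\|,\qquad \|\dot w\|\le|g|\,\|A\|\,\|r\|,\label{eq:speed}\\
w_t^\perp=\exp\Big(-\int_0^tg_sa_s\,ds\Big)\,w_0^\perp.\label{eq:inv}
\end{gather}
If $c>0$, the integral in \eqref{eq:inv} equals $(g_t^2-g_0^2)/(2c)$.
\end{lemma}

When the scale is trained, we compare the residual with the residual $y$ of the zero vector.

\begin{lemma}[Trained scale]\label{lem:trained}
Let $c>0$.
\begin{itemize}
\item[(i)] If $\|r_{t_0}\|<\|y\|$ for some $t_0$, then the loss tends to zero geometrically, $(g_t,w_t)$ converges, and $g_t$ keeps its sign for $t\ge t_0$.
\item[(ii)] If $\|r_t\|\ge\|y\|$ for all $t$, then $(g_t,w_t)$ converges to a point of $\mathcal S$.
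\end{itemize}
\end{lemma}

The idea for (ii) is that the bounded quantity $\ip{x^*,w}$ has derivative $g\|r\|^2$, up to an integrable error. Hence $g$ is integrable, and $g$ controls the speed of $w$.

When the scale is fixed, the flow is the gradient flow of a quadratic on the sphere. Here the idea is that the hyperplane bisecting two stationary points of equal loss is invariant.

\begin{lemma}[Fixed scale]\label{lem:fixed}
Let $c=0$ and $g_0\ne0$. Then $w_t$ converges to a unit vector $\tilde w$ with $A^\top(y-g_0A\tilde w)=\alpha\tilde w$, where $\alpha=\lim_t a_t$.
\end{lemma}

\begin{theorem}[WN flow solution]\label{thm:main}
Start the WN flow at any $(g_0,w_0)$ with $\|w_0\|=1$.

\smallskip\noindent\textbf{Part I.} If $c>0$, then $(g_t,w_t)$ converges to a point $(g_\infty,w_\infty)$. Either (a) the loss tends to zero, or (b) this point belongs to $\mathcal S$. In case (a), the loss decays geometrically and
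\begin{equation}\label{eq:sol}
\lim_{t\to\infty}g_tw_t=x^*+g_\infty\,w_0^\perp\exp\Big(\frac{g_0^2-g_\infty^2}{2c}\Big),
\end{equation}
where $g_\infty^2$ is the unique positive root $s$ of
\begin{equation}\label{eq:root}
g^{*2}/s+\|w_0^\perp\|^2\exp\big((g_0^2-s)/c\big)=1.
\end{equation}

\smallskip\noindent\textbf{Part II.} If $c=0$ and $0<g_0\le g^*$, then $w_t$ converges to a point $\tilde w$ in the row space of $A$. If moreover $AA^\top=I$ and $w_0\ne-w^*$, then $\tilde w=w^*$.

For any $A$, restart the flow from $(g_0,\tilde w)$ with $c>0$. Whenever its loss tends to zero, $g_tw_t\to x^*$. If $w_0^\perp\ne0$, or more generally if $\|y-g_0A\tilde w\|<\|y\|$, then the restarted flow converges to $(g^*,w^*)$.
\end{theorem}

Negative $g_0$ in Part II is covered by the symmetry of the flow. In case (a) we have $|g_\infty|\ge g^*$, so
\[
\|w_\infty^\perp\|\le\|w_0^\perp\|\exp\big((g_0^2-g^{*2})/(2c)\big).
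\]
This is the regularization effect for $|g_0|<g^*$. The explicit rate of \citet[Theorem 2.7]{wu} follows as it does there: \eqref{eq:inv} and $\|w_t^\perp\|\le1$ give $g_t^2\ge g_0^2+2c\log\|w_0^\perp\|$, which we insert into \eqref{eq:loss}.

\medskip\noindent\textbf{A Concrete Example.}
Theorem~\ref{thm:main} differs from the printed statement in three places where the literal statement is false. To see this, take $A=[1,0]$ and $y=1$, so that $g^*=1$ and $w^*=(1,0)$.
\begin{enumerate}
\item The printed formula has $g^*$ in place of $g_\infty$ in \eqref{eq:sol}. Its proof uses $g^*$ as the limit of $g_t$, and this is how it must be read. Indeed, the point $g_0=\sqrt2$, $w_0=(1,1)/\sqrt2$ has zero loss, so $g_tw_t=(1,1)$ for all $t$. With $c=1$ and $g^*=\|x^*\|$, the formula would give $(1,\sqrt{e/2})$.
\item Part II needs $0<g_0\le g^*$. The original proof uses $g_0<g^*$, although the statement omits it. For any $g_0>1$, the direction $(1/g_0,\sqrt{1-1/g_0^2})$ is stationary and lies outside the row space. For $g_0=c=0$ nothing moves.
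\item Take $g_0=1/2$ and $w_0=-w^*$. For $c=0$ this point is stationary, has positive loss, and is not in $\mathcal S$. So the alternative between (a) and (b) needs $c>0$, and $-w^*$ must be excluded in the orthogonal case. The restarted flow tends to $(-g^*,-w^*)$, so the last assertion needs a hypothesis when $w_0^\perp=0$. The same happens for the non-orthogonal data $(2A,2y)$.
\end{enumerate}

\section{Discrete Time Analysis}\label{sec:disc}

We now consider rPGD with $AA^\top=I$, $\|w_0\|=1$ and $0<g_0<g^*$. Fix $\ep\in(0,1)$ and $\rho\in(0,1]$, and write
\[
\delta_0=g^{*2}-g_0^2,\qquad \bar g=\sqrt{g^{*2}-\rho\delta_0},\qquad \ell=\log(1/\ep),\qquad \log_+=\max\{\log,0\}.
\]

\begin{condition}[Two-stage stepsizes]\label{cond}
Take $\eta_t=1/g_t^2$. Take $0\le\gamma_t\le\gamma^{(1)}$ for $t\le T_1$, and $\gamma_t=\gamma^{(2)}\in(0,1]$ for $t>T_1$, where
\[
\gamma^{(1)}=\frac{\rho(1-\rho)}{3\ell+2}\cdot\frac{g_0(g^*-g_0)}{g^{*2}},\qquad
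T_1=\left\lceil\min\Big\{\frac{\ell}{\log(g^*/\bar g)},\ \frac1{\ep^2}\Big\}\right\rceil .
\]
\end{condition}

\begin{theorem}[Orthogonal data]\label{thm:discrete}
Under Condition~\ref{cond}, $\|w_{T_1}^\perp\|\le\ep$ and $g_{T_1}^2\le g^{*2}-\rho\delta_0$. Moreover, $\|w_T^\perp\|\le\ep$ and $\|r_T\|^2\le3\ep g^{*2}$ for every $T\ge T_1+T_2$, where
\[
T_2=1+\left\lceil\frac1{\gamma^{(2)}}\log_+\frac{(\delta_0/g^{*2})^2}{\ep}\right\rceil .
\]
\end{theorem}

The proof is in Appendix~\ref{app:disc}. After one step, $Aw_t$ is a positive multiple of $y$, so some scale $h_t$ would fit the data exactly. We show that the intervals $[g_t,h_t]$ are nested.

The theorem covers both cases of \citet[Theorem 3.2]{wu}, with $\gamma^{(2)}$ up to $1$ in place of $1/4$. For their case (a), the inequality $\log(1+x)\le x$ gives
\[
\gamma^{(1)}\ge\frac{\rho}{3\ell+2}\Big(\frac{g_0}{g^*}\Big)^2\log\Big((1-\rho)\frac{g^*}{g_0}+\rho\Big),
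\qquad T_1\le\Big\lceil\frac{2g^{*2}\ell}{\rho\delta_0}\Big\rceil .
\]
Their case (b) is $\rho=1$. There $\gamma^{(1)}=0$ and $T_1\le\lceil\ell/\log(g^*/g_0)\rceil$, which is the explicit count in their appendix. All their iteration bounds follow as $\ep\to0$ with the other parameters fixed.

Two of those bounds cannot be uniform in the other parameters. First, their $T_2$ in (a) has an extra factor $\rho^2$ inside the logarithm. For $w_0=w^*$ we have $g^*-g_t=(g^*-g_0)\prod_{s<t}(1-\gamma_s)$, and their schedule has $\gamma^{(1)}T_1=O(1)$. So $T_2$ must grow like $\ell$ even when $\rho^2$ is of order $\ep$. Second, they abbreviate $T_1$ in (b) to $O(g_0^2\ell/\delta_0)$. This is valid up to rounding when $\delta_0\le g_0^2$. It fails as $g_0/g^*\to0$, because \eqref{eq:step} below gives $\|w_t^\perp\|\ge(g_0/(\sqrt2g^*))^t\|w_0^\perp\|$ while the scale is fixed.

\section{Discussion}

{\bf Limitations.}
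The arguments are specific to least squares. In particular, Lemma~\ref{lem:fixed} uses that the loss is quadratic, and it gives no rate. We do not revisit the discrete time proposition of \citet{wu} for non-orthogonal data.

\medskip\noindent{\bf Related Work.}
The proofs use only existence, uniqueness and continuous dependence for smooth differential equations as outside results. Several of their ingredients have earlier sources.

\smallskip\textit{Convergence of weight normalization.}
Besides \eqref{eq:loss} and \eqref{eq:inv}, we take from \citet{wu} the threshold $\|r\|<\|y\|$, which they use to classify stationary points. Their convergence proof splits according to the long-run behavior of $g_t$, identifies subsequential limits through a ridge regression problem when $c=0$, and analyzes the restart separately. Splitting on the threshold handles the trained scale and the restart together, and the bisector argument makes it unnecessary to identify the limit. The update formula \eqref{eq:step} and the quantity $h_t=g_{t-1}\|v_{t-1}\|$ also appear in their paper. \citet{chou} extend the invariant to diagonal linear networks.

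\smallskip\textit{Mirror flows.}
Building on the time warping of \citet{azulay}, \citet{vega} prove convergence and characterize the implicit bias of WN for general convex losses. They assume that the initial loss is below the loss at the origin, which keeps the path away from the origin. This is the situation of Lemma~\ref{lem:trained}(i), and it excludes case (b). Pairing the dynamics with a minimizer is standard in such Bregman divergence arguments. We use that pairing in the opposite situation, where the flow does not minimize the loss.

\smallskip\textit{Quadratics on the sphere.}
The first step in the proof of Lemma~\ref{lem:fixed} is LaSalle's invariance argument. Identity \eqref{eq:gander}, which compares losses and multipliers at two stationary points, is classical \citep[see][]{gander}. Gradient methods are known to preserve the sign of the component along an eigenvector orthogonal to the linear term; \citet[proof of Theorem 3.5]{song} use this to show that non-optimal stationary points are almost surely avoided. We combine these two facts to rule out a second limit point.

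\section*{Broader Impact}
This note is theoretical and proposes no new algorithm. It may make a basic result on normalization easier to verify and to teach.

\appendix

\section{Proofs for Section~\ref{sec:cont}}\label{app:cont}

\subsection{Proof of Lemma~\ref{lem:basic}}

For a unit vector $w$, the decomposition $A^\top r=aw+(A^\top r-aw)$ is orthogonal. So the flow is tangent to the sphere, \eqref{eq:speed} holds, and
\[
\tfrac{d}{dt}\tfrac12\|r\|^2=-\ip{A^\top r,\dot gw+g\dot w}=-ca^2-g^2\|A^\top r-aw\|^2\le-\min\{c,g^2\}\|A^\top r\|^2 .
\]
This gives \eqref{eq:loss}. In particular $r$ is bounded, hence so is $\dot g$, and the solution exists for all time. Projecting \eqref{eq:flow} onto the null space gives $\dot w^\perp=-ga\,w^\perp$, which is \eqref{eq:inv}. Finally, $\frac d{dt}g^2=2c\,ga$. \qed

\subsection{Proof of Lemma~\ref{lem:trained}}

(i) For $t\ge t_0$ we have $|g_t|\,\|A\|\ge\|y-r_t\|\ge\|y\|-\|r_{t_0}\|>0$. Thus $g_t$ stays away from zero, and $\|r_t\|$ decays geometrically by \eqref{eq:loss}. By \eqref{eq:speed}, $\dot g$ is integrable. So $g$ is bounded, and $\dot w$ is integrable too.

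(ii) By Cauchy--Schwarz, $ga=\ip{y,r}-\|r\|^2\le0$, so $g^2$ is non-increasing. By symmetry we may assume $g_0\ge0$. Then $g_t$ is nonnegative and non-increasing. Let $q=\ip{x^*,w}$, so that $|q|\le g^*$. Since $Ax^*=y$,
\[
\dot q=g\ip{y,r}-ga\,q=g\|r\|^2+ga\,(g-q)\ \ge\ g\|y\|^2+(g_0+g^*)\,ga .
\]
Integrating, and using $\int_0^tg_sa_s\,ds\ge-g_0^2/(2c)$, we get
\[
\|y\|^2\int_0^\infty g_t\,dt\le2g^*+(g_0+g^*)\frac{g_0^2}{2c}<\infty .
\]
Hence $g_t\to0$, and $w_t$ has a limit $w_\infty$ by \eqref{eq:speed}. Then $\dot g_t\to c\,y^\top Aw_\infty$, and this number is zero because $g_t$ is bounded. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}

Put $F(w)=A^\top(y-g_0Aw)$, so that $\nabla_wf=-g_0F$. The loss decreases to a limit, which is its value at every limit point $u=\lim_nw_{t_n}$ with $t_n\to\infty$. The trajectory from $u$ is $s\mapsto\lim_nw_{t_n+s}$, so it has constant loss. By \eqref{eq:loss} it is stationary, that is, $F(u)=\alpha u$ with $\alpha=\ip{u,F(u)}$.

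Suppose that $u'\ne u$ is another limit point, with $F(u')=\alpha'u'$, and let $z=u-u'$. Since $u$ and $u'$ are unit vectors,
\begin{equation}\label{eq:sides}
\ip{z,u}=-\ip{z,u'}=\tfrac12\|z\|^2>0 .
\end{equation}
Since the loss is quadratic in $w$,
\begin{equation}\label{eq:gander}
0=f(u',g_0)-f(u,g_0)=\tfrac{g_0}2\ip{F(u)+F(u'),z}=\tfrac{g_0}4(\alpha-\alpha')\|z\|^2 .
\end{equation}
So $\alpha=\alpha'$, and $-g_0A^\top Az=F(u)-F(u')=\alpha z$. For every $w$ it follows that
\[
\ip{z,F(w)}=\ip{z,F(u)}-g_0\ip{A^\top Az,w-u}=\alpha\ip{z,w}.
\]
Therefore $\frac d{dt}\ip{z,w_t}=g_0(\alpha-a_t)\ip{z,w_t}$, and $\ip{z,w_t}$ never changes sign. This contradicts \eqref{eq:sides}. The sphere is compact, so $w_t$ converges to its only limit point $u$, and $a_t=\ip{w_t,F(w_t)}\to\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Part I.} Lemma~\ref{lem:trained} gives the convergence, the alternative, and the geometric decay. In case (a), $g_\infty w_\infty$ solves $Ax=y$, so it equals $x^*+g_\infty w_\infty^\perp$. With \eqref{eq:inv} this is \eqref{eq:sol}. Taking squared norms and dividing by $g_\infty^2$ gives \eqref{eq:root}, whose left side is strictly decreasing in $s>0$.

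\medskip\noindent\textbf{Part II.} Take $\tilde w$ and $\alpha$ from Lemma~\ref{lem:fixed} and put $\tilde r=y-g_0A\tilde w$, so that $A^\top\tilde r=\alpha\tilde w$. If $\alpha\ne0$, this places $\tilde w$ in the row space. If $\alpha=0$, then $\tilde r=0$, so $g_0\tilde w$ is a solution of norm at most $g^*$ and equals $x^*$. In both cases $\tilde w^\perp=0$.

If $AA^\top=I$, the same equation reads $x^*=(g_0+\alpha)\tilde w$, so $\tilde w=\pm w^*$. Here $\|r\|=\|x^*-g_0w^\parallel\|$ has its unique maximum over the sphere at $-w^*$. The loss is non-increasing, so $\tilde w=-w^*$ only if $w_0=-w^*$.

Now restart from $(g_0,\tilde w)$. If the loss tends to zero, then $g_tw_t\to x^*$ by \eqref{eq:sol}, since $\tilde w^\perp=0$. If $\|\tilde r\|<\|y\|$, Lemma~\ref{lem:trained}(i) shows that this happens with $g_t>0$, so $(g_t,w_t)\to(g^*,w^*)$. Finally, suppose that $w_0^\perp\ne0$. Then $\alpha\ge0$, since otherwise \eqref{eq:inv} would make $w_t^\perp$ unbounded in the first stage. As $A\tilde w\ne0$,
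\[
\|y\|^2=\|\tilde r+g_0A\tilde w\|^2=\|\tilde r\|^2+2g_0\alpha+g_0^2\|A\tilde w\|^2>\|\tilde r\|^2 ,
\]
so the previous case applies. \qed

\section{Proofs for Section~\ref{sec:disc}}\label{app:disc}

Dividing $y$ and every $g_t$ by $g^*$ preserves \eqref{eq:rpgd} with $\eta_t=1/g_t^2$. So we assume $g^*=\|y\|=1$. Since $A^\top r_t=w^*-g_tw_t^\parallel$, we have $v_t=w_t^\perp+w^*/g_t$. As long as $g_t>0$, this gives
\begin{equation}\label{eq:step}
w_{t+1}=\frac{w^*+g_tw_t^\perp}{h_{t+1}},\qquad\text{where}\quad \tau_{t+1}=g_t\|w_t^\perp\|,\quad h_{t+1}=\sqrt{1+\tau_{t+1}^2}.
\end{equation}
For $t\ge1$ we thus have $Aw_t=y/h_t$, $\|w_t^\perp\|=\tau_t/h_t$, and $r_t=R_ty$ with $R_t=1-g_t/h_t$. The algorithm becomes
\begin{equation}\label{eq:scalar}
\tau_{t+1}=g_t\tau_t/h_t,\qquad g_{t+1}=g_t+\gamma_tR_t/h_t .
\end{equation}

\begin{lemma}[Nested intervals]\label{lem:nested}
If $t\ge1$, $0<g_t\le h_t$ and $0\le\gamma_t\le1$, then
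\[
g_t\le g_{t+1}\le h_{t+1}\le h_t\qquad\text{and}\qquad 0\le R_{t+1}\le(1-\gamma_t/h_t^2)R_t .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:scalar}, $g_{t+1}\ge g_t$ and $\tau_{t+1}\le\tau_t$, so $h_{t+1}\le h_t$. Cauchy--Schwarz for $(1,\tau_t)$ and $(1,\tau_{t+1})$ gives
\[
h_th_{t+1}\ge1+\tau_t\tau_{t+1}=1+\frac{g_t}{h_t}(h_t^2-1)=h_tg_t+R_t\ge h_tg_{t+1}.
\]
Hence $g_{t+1}\le h_{t+1}$, and $0\le R_{t+1}\le1-g_{t+1}/h_t=(1-\gamma_t/h_t^2)R_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Since $\bar g^2=(1-\rho)+\rho g_0^2$, concavity of the square root gives
\begin{equation}\label{eq:room}
\bar g-g_0\ge(1-\rho)(1-g_0)\ge\gamma^{(1)}(3\ell+2)/\rho .
\end{equation}
At the first step, $a_0=\ip{w_0,w^*}-g_0\|w_0^\parallel\|^2\in[-2,1]$ and $2\gamma^{(1)}\le g_0(1-g_0)$. So $1-\delta_0=g_0^2\le g_1\le\bar g<h_1$. Lemma~\ref{lem:nested} then applies by induction to every $t\ge1$. In particular $g_t\ge1-\delta_0$, and so
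\begin{equation}\label{eq:R}
R_t\le\delta_0+(1-1/h_t)\le\delta_0+\tau_t^2/2 .
\end{equation}

\textbf{Phase I.} We show by induction that $g_t\le\bar g$ and $\tau_t^2\le\min\{\bar g^{2t},1/t\}$ for $1\le t\le T_1$. This holds for $t=1$, as $\tau_1\le g_0\le\bar g$. Suppose that it holds up to some $t<T_1$. The bound on $\tau_{t+1}$ follows from $\tau_{t+1}^2\le\bar g^2\tau_t^2/(1+\tau_t^2)$. By the definition of $T_1$ and $\log(1/\bar g)\ge\rho\delta_0/2$, we have $\delta_0t\le2\ell/\rho$ and $\log t\le2\ell$. So \eqref{eq:scalar}, \eqref{eq:R} and \eqref{eq:room} give
\[
g_{t+1}-g_0\le\gamma^{(1)}\Big(1+\sum_{s=1}^t\Big(\delta_0+\frac1{2s}\Big)\Big)\le\gamma^{(1)}\Big(\frac32+\frac{2\ell}\rho+\ell\Big)\le\bar g-g_0 .
\]
This completes the induction. Hence $g_{T_1}\le\bar g$ and $\tau_{T_1}\le\ep$.

\textbf{Phase II.} For $t\ge T_1$ we have $\|w_t^\perp\|\le\tau_t\le\ep$ and $h_t^2\le2$. For $T\ge T_1+T_2$, Lemma~\ref{lem:nested} and \eqref{eq:R} give
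\[
\|r_T\|=R_T\le e^{-\gamma^{(2)}(T_2-1)/2}\big(\delta_0+\ep^2/2\big)\le\sqrt\ep+\ep^2/2\le\sqrt{3\ep}. \qedhere
\]
\end{proof}

\end{document}
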